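# Scheduling Multicast and Unicast Services with Rateless Codes when Users May Lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic schedulers act on channel state information (CSI) that users have reason to distort. We study a downlink with unicast and multicast flows in which the base station knows neither the fading statistics nor the quality of the CSI, and cannot charge payments. Channels are finite-valued, i.i.d. in time, and independent across users. Each user knows its own statistics, and the acknowledgement (ACK) of a rateless message can be delayed but not forged. We characterize the long-run throughputs that a scheduler can sustain in equilibrium, and attain all of them with honest reporting as a dominant strategy. One such scheduler is Pareto-optimal: given the arrival rates, it supports them whenever honest users could be supported. Fairness, in contrast, has a price that we determine exactly. Suppose that flows are backlogged, one flow is served per slot at fixed power, and a unicast user's realized rate is never below $\gamma$ times its predicted rate. The largest fraction of the $\alpha$-fair throughput that can be guaranteed to every flow, for any number of flows, is $\max\{c_\alpha,\gamma^{1/\alpha}\}$, where $c_\alpha+c_\alpha^\alpha=1$. With power control, the worst-case fraction is $c_\alpha$ even for perfect CSI.

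## I. Introduction

Rateless codes allow a base station to exploit multiuser diversity from poor channel estimates. A receiver accumulates mutual information until it can decode, so an inaccurate estimate causes no packet loss. Sun, Koksal, Kim, and Shroff [1] built on this property to schedule unicast and multicast flows from imperfect CSI and infrequent ACKs.

Their scheme trusts the feedback in two ways. The base station knows the distribution of the channel given each CSI report, and the users report honestly. Both assumptions concern the inside of a device that the operator does not control. Moreover, a code that tolerates an inaccurate estimate also tolerates a false one. A user who exaggerates its channel wins more slots and still decodes its messages. We therefore ask: *which throughputs remain attainable when the meaning and the honesty of the feedback are both unknown?*

An ACK that proves decoding exposes exaggeration. Two other forms of cheating cannot be detected by any test. A user can acknowledge late, and so appear to have a worse channel. It can also blur its reports, and so appear to have a worse estimator. Blurring can be profitable, because mediocre slots that are reported together with excellent ones get scheduled with them.

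Our contributions are as follows.

- We show that these two forms of cheating are the only obstacles. A rule assigning feasible throughputs to channel statistics can be sustained if and only if neither form is rewarded. Every such rule can be implemented in dominant strategies, with a vanishing frequency of ACKs (Theorem 1).
- We give a sustainable rule that is Pareto-optimal and protects each honest flow against arbitrary behavior of the other flows (Theorem 2).
- We find the exact worst-case fraction of the $\alpha$-fair throughput that can be guaranteed to backlogged flows (Theorem 3). For proportional fairness with one flow per slot and fixed power, it is $1$ with perfect CSI and $1/2$ with CSI of unrestricted quality.

These results concern long-run throughput in the mutual information accumulation model of [1], with independent channels that are i.i.d. in time. We assume that each user knows its own statistics and that ACKs cannot be forged. Our messages grow with time, and we make no claim about delay.

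## II. Related Work

False CSI reports are known to harm proportional-fair scheduling [2] and multiuser MIMO scheduling [3]. Payments can restore honesty [4]. Without payments, Kavitha et al. [5], [6] obtained truth-revealing Nash equilibria for efficient and $\alpha$-fair scheduling by using knowledge of the channel statistics. Quota mechanisms [7], [8] also rely on known statistics. Our report filter adapts their frequency tests.

Dai, Blanchard, and Jaillet [9] removed the need for statistics when the objective is the sum of the agents' values and an audit reveals the winner's value. This is closest to the perfect-CSI, fixed-power case of our model. With imperfect CSI, observing a channel does not reveal what the user knew about it. Challenges that detect exaggerated channel reports appear in [10], and unforgeable ACKs in [11]. The passage from verification to a monotonicity condition follows Green and Laffont [12]. Profitable blurring is an instance of Bayesian persuasion [13].

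Our efficient rule combines the lexicographic bargaining solution of Imai [14] with Moulin's identical-preferences guarantee [15]. At fixed power, that guarantee is the throughput of quantile scheduling [16].

In static fair division without verification, Cole, Gkatzelis, and Goel [17] guarantee a fraction $1/e$ of the proportional-fair utility and rule out constants above $1/2$. Our rule (4) below modifies their partial allocation mechanism. It uses verification, so it does not close the gap in their model. A related factor of $2$ bounds the gain from manipulating linear Fisher markets [18].

## III. System Model

### A. Channels and Rateless Codes

A base station serves $N$ flows in slots $t=1,2,\ldots$. A unicast flow has one receiver, and a multicast flow has a group of receivers. Different flows have different receivers. Data for flow $s$ arrive independently of the channels, at an almost sure long-run rate $\lambda_s\in(0,\infty]$ that the base station knows. The flow is *backlogged* if $\lambda_s=\infty$.

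In each slot the base station chooses an action $\omega(t)$ from a finite set that includes idling. Action $\omega$ uses power $P(\omega)\ge0$, and idling uses none. For a given $P_{av}>0$, we require that almost surely

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}P(\omega(t))\le P_{av}.\tag{1}$$

The channel of receiver $j$ is the vector $(I_j(t,\omega))_\omega$ of mutual informations that it would collect under the different actions. Before the action is chosen, each unicast user $s$ observes a *label* $a_s(t)$. This is its imperfect CSI, and is all that it knows about its current channel. Multicast receivers have no such CSI, so their label is constant. Afterwards, each receiver learns the action and its own channel.

Labels and channels take finitely many values, are i.i.d. across slots, and are independent across receivers. The *type* $\theta_s$ of flow $s$ is the joint law of its label and channels. For a receiver $j$ of this flow, write

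$$\pi_s(a)=\Pr\{a_s=a\},\qquad F_j(v|a,\omega)=\Pr\{I_j(\omega)\ge v\mid a_s=a\},\qquad r_j(a,\omega)=\mathbb E\{I_j(\omega)\mid a_s=a\}.$$

All probabilities and values are rational, so a type has a finite description. Every label has positive probability, and every receiver has positive mean under some action. Each flow knows its type. The base station knows only a set $\Theta_s$ containing it, which may be the set of all types.

The network of [1] is the *time-division* case. There, an action selects one flow and a power from a finite set $\mathcal P$, and only that flow collects information. The power is *fixed* if $\mathcal P=\{P_{av}\}$.

In each slot, the base station may send each flow a coded packet of one message. Messages may have any size, and several may be open at once. A receiver can acknowledge a message once the information collected for it reaches its size. **It may delay or withhold the ACK, but cannot send it earlier.** This models an ACK that must return a random hash of the message. A message is *delivered* when all receivers of its flow have acknowledged it. The base station may also send test messages, which carry no data.

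### B. Selfish Flows

The *throughput* of a flow is the lower limit of its delivered data per slot. The receivers of a flow share this objective, and we treat them as one player. A flow may send arbitrary feedback and use any randomized strategy based on what it has observed. It does not see another flow's current label unless the two collude.

A *scheduler* is any causal, possibly randomized, policy of the base station that satisfies (1). An *equilibrium* assigns a strategy to each type of each flow so that, at every type profile $\theta=(\theta_1,\ldots,\theta_N)$, no flow can raise its expected throughput by deviating alone. These strategies need not be honest.

A *rule* is a map $\varphi:\prod_s\Theta_s\to\mathbb R_+^N$. The rule of an equilibrium is its vector of expected throughputs.

## IV. Throughput Region and Imitation

Let $\pi(\mathbf a)=\prod_s\pi_s(a_s)$. The throughput region $\Lambda(\theta)$ consists of the vectors $0\le x\le\lambda$ for which some randomized policy $\sigma(\omega|\mathbf a)$ satisfies

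$$\sum_{\mathbf a,\omega}\pi(\mathbf a)\sigma(\omega|\mathbf a)P(\omega)\le P_{av},\qquad x_s\le\sum_{\mathbf a,\omega}\pi(\mathbf a)\sigma(\omega|\mathbf a)\,r_j(a_s,\omega)\tag{2}$$

for every flow $s$ and each of its receivers $j$. We then say that $\sigma$ *supports* $x$. The region is compact, convex, and downward closed, and it contains a strictly positive vector.

Type $\theta_s$ *can imitate* type $\theta'_s$, written $\theta'_s\preceq\theta_s$, if there is a coupling $\nu(a,b)$ of $\pi_s$ and $\pi'_s$ such that

$$\sum_a\nu(a,b)F_j(v|a,\omega)\ge\pi'_s(b)F'_j(v|b,\omega)\qquad\text{for all }j,\omega,b,v.\tag{3}$$

Primes mark quantities belonging to $\theta'$. In words, after blurring its label $a$ into $b$, the flow has at least as much information as $\theta'_s$ promises. The relation is reflexive, and composing couplings shows that it is transitive.

**Lemma 1.** *Let $\theta$ and $\theta'$ differ only on a set $C$ of flows.*

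*(a) If $\theta'_s\preceq\theta_s$ for all $s\in C$, then $\Lambda(\theta')\subseteq\Lambda(\theta)$.*

*(b) If $x\in\Lambda(\theta)$ vanishes on $C$, then $x\in\Lambda(\theta')$.*

*(c) Under any scheduler and any strategies, the throughput vector at $\theta$ lies in $\Lambda(\theta)$ almost surely.*

The proof is in Appendix A. A rule is *feasible* if $\varphi(\theta)\in\Lambda(\theta)$ for all $\theta$. It is *monotone* if

$$\theta'_s\preceq\theta_s\quad\Longrightarrow\quad\varphi_s(\theta'_s,\theta_{-s})\le\varphi_s(\theta_s,\theta_{-s}).$$

## V. Network Control with Untrusted Feedback

### A. Network Control Algorithm

The following algorithm takes a feasible rule $\varphi$ as input.

**Audited Network Control, ANC($\varphi$)**

- **Declaration.** Before the first slot, the flows simultaneously declare types $\theta'_s\in\Theta_s$. Set $x=\varphi(\theta')$, and choose $\sigma$ supporting $x$ in $\Lambda(\theta')$. The $k$th data message of each flow has $k^4$ bits. Message $k$ of flow $s$ is *released* once the first $k$ messages have arrived and their total size is at most $x_st$.

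- **Filtering.** In each slot the flows report labels, which are converted into $b_1,\ldots,b_N$ in this order. The *context* of flow $s$ is $(b_1,\ldots,b_{s-1})$. Suppose this is the $n$th visit to that context, and that $b_s$ equaled $b$ on $n(b)$ earlier visits. Accept the report $b$ if $n(b)<\pi'_s(b)n+n^{2/3}$. If the report fails this test or is missing, substitute any label $b$ with $n(b)<\pi'_s(b)n$. Such a label exists because the counts sum to $n-1$.

- **Audit.** After filtering, make slot $t$ an audit slot with probability $t^{-1/4}$. In an audit slot, choose a triple $(j,\omega,v)$ uniformly, where $v$ ranges over the positive values declared for $I_j(\omega)$. Take action $\omega$ and send receiver $j$ a fresh test message of $v$ bits. The test is *passed* if $j$ acknowledges it in this slot. Its *class* is $(j,\omega,v,b_s)$, where $s$ is the flow of $j$.

- **Scheduling.** A flow is *suspended* while one of its classes $(j,\omega,v,b)$ has had $n$ tests and fewer than $nF'_j(v|b,\omega)-n^{2/3}$ passes. In a non-audit slot, draw the action from $\sigma(\cdot|\mathbf b)$. Send each flow that is not suspended a packet of its oldest released, undelivered message, if there is one.

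A flow is *honest* if it declares its type, reports its labels, and acknowledges each message as soon as it can.

### B. Attainable Throughputs

**Theorem 1.** *Consider any network of Section III.*

*(a) The rule of every equilibrium of every scheduler is feasible and monotone.*

*(b) Let $\varphi$ be feasible and monotone. Then ANC($\varphi$) satisfies (1) whatever the flows do. Fix a flow $s$, and let the other flows declare $\theta'_{-s}$ and behave arbitrarily. If flow $s$ is honest, its delivered data per slot converges almost surely to $\varphi_s(\theta_s,\theta'_{-s})$. Under any other strategy, the upper limit is almost surely at most this value. An honest receiver sends $O(t^{3/4})$ ACKs in the first $t$ slots.*

Thus every rule that can be sustained in equilibrium can also be sustained with honesty as a dominant strategy.

The proof is in Appendix B, and its outline is as follows. The filter forces the joint frequencies of the labels to match the declarations, while changing only finitely many reports of an honest flow. This isolates that flow from the others. Audits are chosen after the reports, so they sample what a flow really does. If the flow keeps passing them, the empirical relation between its true and filtered labels is a coupling that satisfies (3).

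### C. A Pareto-Optimal Rule

We give each flow a *baseline* $d_s>0$ that depends only on its own type and is computed with backlogged traffic.

- In a time-division network, $d_s$ is the largest common throughput of $N$ independent flows that all have type $\theta_s$.
- In other networks, $d_s$ is $1/N$ of the largest throughput that flow $s$ could have alone.

Let $\varphi^*(\theta)$ be the point of $\Lambda(\theta)$ that maximizes the smallest ratio $x_s/d_s$, then the second smallest, and so on.

**Theorem 2.** *The rule $\varphi^*$ is feasible and monotone. Under ANC($\varphi^*$), the following hold almost surely.*

*(a) If all flows are honest, the throughput vector is Pareto-optimal in $\Lambda(\theta)$. In particular, it equals $\lambda$ whenever $\lambda\in\Lambda(\theta)$.*

*(b) An honest flow $s$ gets at least $\min\{\lambda_s,d_s\}$, whatever the other flows do.*

*(c) If a set of flows deviates jointly and the rest are honest, at least one flow in the set gets no more than under honesty.*

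*(d) In a time-division network with fixed power and honest backlogged flows, the geometric mean of the throughputs is at least $1-1/e$ times its maximum over $\Lambda(\theta)$.*

The proof is in Appendix C. By Lemma 1(c), a scheduler with honest users and known statistics can support no arrival rates beyond those in (a). In time-division networks, the guarantee in (b) already includes multiuser diversity gain. It cannot be raised for all flows when their types coincide.

## VI. The Price of Fairness

Operators often want a particular point of the region. Let all flows be backlogged. For $\alpha>0$, the *$\alpha$-fair* vector $x^\alpha(\theta)$ maximizes $\sum_sU(x_s)$ over $\Lambda(\theta)$, where $U'(x)=x^{-\alpha}$ [19]. The case $\alpha=1$ is proportional fairness.

We say that a fraction $c$ *can be guaranteed* if some scheduler has an equilibrium whose rule satisfies $\varphi_s(\theta)\ge c\,x^\alpha_s(\theta)$ for all $s$ and $\theta$.

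For $\gamma\in[0,1]$, call a unicast type *$\gamma$-accurate* if $I_j(\omega)\ge\gamma\,r_j(a_s,\omega)$ almost surely for every $\omega$. The case $\gamma=1$ is perfect CSI, and $\gamma=0$ is no restriction. Let $c_\alpha\in(0,1)$ solve

$$c_\alpha+c_\alpha^{\alpha}=1.$$

**Theorem 3.** *Let all flows be backlogged, and let $\alpha>0$.*

*(a) In every network of Section III, the fraction $c_\alpha$ can be guaranteed.*

*(b) In every time-division network with fixed power and $\gamma$-accurate unicast types, the fraction $\max\{c_\alpha,\gamma^{1/\alpha}\}$ can be guaranteed. Every larger constant fails in some such network.*

*(c) Every constant larger than $c_\alpha$ fails in some time-division network with two power levels and perfect CSI.*

*The guarantees in (a) and (b) hold in dominant strategies.*

The proof is in Appendix D. The rule for (a) is explicit. For a positive vector $z\in\Lambda(\theta)$, let

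$$L_s(z)=\max_{z'\in\Lambda(\theta)}\sum_{k\ne s}U(z'_k)-\sum_{k\ne s}U(z_k)$$

be the utility that the other flows give up at $z$. Then set

$$\varphi_s(\theta)=\sup\{\xi>0:\ \xi+L_s(z)\,\xi^\alpha\le z_s\text{ for some positive }z\in\Lambda(\theta)\}.\tag{4}$$

For $\alpha=1$ this is $\sup_z z_s/(1+L_s(z))$. The mechanism of [17] corresponds to the smaller quantity $\sup_z z_se^{-L_s(z)}$.

Part (b) shows that exact $\alpha$-fairness is attainable with perfect CSI and fixed power, although the statistics are unknown. The worst-case guarantee falls as the CSI degrades, until it reaches $c_\alpha$ at $\gamma=1-c_\alpha$. The networks that show sharpness have many users. The one in (c) also uses the freedom to choose how mutual information depends on power.

## VII. Numerical Example

Consider two backlogged flows sharing a time-division network with fixed power. The first is a unicast user with perfect CSI, whose rate is $4$ with probability $1/4$ and $1$ otherwise. The second is a multicast group with rate $1$.

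The unicast user can blur its CSI by reporting "good" in all of its rate-$4$ slots and in a third of the others. It then reports "good" half of the time, with conditional mean rate $5/2$. The resulting throughputs are:

| Rule | Honest user | Blurring user |
|---|---|---|
| Proportional fair | $(1,\ 3/4)$ | $(5/4,\ 1/2)$ |
| $\varphi^*$ | $(259/212,\ 28/53)$ | $(85/74,\ 20/37)$ |

Under proportional fairness, blurring gains $25\%$, although every declared statistic is consistent with the ACKs. By Theorem 1(a), no scheduler can give both types their proportional-fair throughput in equilibrium. Under $\varphi^*$, blurring lowers the user's baseline from $37/32$ to $17/16$, and its throughput from about $1.22$ to $1.15$.

## VIII. Conclusion

For independent i.i.d. channels and unforgeable ACKs, we have determined which long-run throughputs a base station can sustain without knowing the statistics or trusting the reports. Pareto efficiency is compatible with dominant-strategy honesty. Exact $\alpha$-fairness in general is not, and Theorem 3 gives its worst-case price. Correlated channels, users who must learn their own statistics, and delay guarantees remain open.

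## Appendix A: Proof of Lemma 1

Throughout the appendices, asymptotic statements about sample paths hold almost surely. We use the fact that a martingale with bounded increments is $O(\sqrt{n\log n})$ after $n$ steps. This follows from Azuma's inequality and the Borel–Cantelli lemma.

(a) Integrating (3) over $v\ge0$ gives

$$\sum_a\nu(a,b)\,r_j(a,\omega)\ge\pi'_s(b)\,r'_j(b,\omega).\tag{5}$$

For each $s\in C$, draw $b_s$ from $\nu(\cdot|a_s)$ independently, and apply a policy designed for $\theta'$ to the resulting labels. Its power is unchanged, and by (5) no receiver's rate decreases.

(b) Replace the labels of the flows in $C$ by independent samples from their laws under $\theta$, and apply the policy supporting $x$. The power and the rates of the other flows are unchanged.

(c) Choose a sequence of times along which the empirical distribution of $(\mathbf a(t),\omega(t))$ converges. By the strong law, the limit has the form $\pi(\mathbf a)\sigma(\omega|\mathbf a)$. By (1), it meets the power constraint. The differences $I_j(t,\omega(t))-r_j(a_s(t),\omega(t))$ are bounded martingale increments. Hence the average information of receiver $j$ tends, along this sequence, to the sum in (2). Delivered data can exceed neither this information nor the arrivals. ∎

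## Appendix B: Proof of Theorem 1

### A. Necessity

Feasibility follows from Lemma 1(c) and convexity. For monotonicity, let $\theta'_s\preceq\theta_s$. A flow of type $\theta_s$ can simulate a flow of type $\theta'_s$ as follows.

In each slot it draws a fictitious label $b$ from $\nu(\cdot|a_s)$. The action $\omega$ then depends on $a_s$ only through $b$. By (3), the law of $I_j(\omega)$ given $b$ stochastically dominates the corresponding law under $\theta'_s$. Each receiver can therefore draw a fictitious value $I'_j\le I_j(\omega)$ with the latter law. It draws the rest of its fictitious channel from the conditional law under $\theta'_s$.

The flow runs the equilibrium strategy of $\theta'_s$ on these observations. Every ACK that this strategy calls for is allowed, because $I'_j\le I_j(\omega)$ in every slot. The interaction has exactly the law of the equilibrium at $(\theta'_s,\theta_{-s})$. This deviation earns $\varphi_s(\theta'_s,\theta_{-s})$, which is therefore at most $\varphi_s(\theta)$.

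### B. Sufficiency

Condition on the declarations $\theta'$.

**Step 1: The filter enforces the declared frequencies.** After the $n$th visit to a context, each count is at most $\pi'_s(b)n+n^{2/3}+1$, by induction on $n$. The counts sum to $n$, so each equals $\pi'_s(b)n+O(n^{2/3})$. Induction on $s$ gives, for arbitrary reports,

$$\#\{\tau\le t:\mathbf b(\tau)=\mathbf b\}=\pi'(\mathbf b)\,t+O(t^{2/3}).\tag{6}$$

There are $O(t^{3/4})$ audit slots up to time $t$. The average power therefore converges to that of $\sigma$ under $\theta'$, which proves (1). Only $O(t^{1/5})$ data messages are released by time $t$, so the bound on ACKs also follows.

**Step 2: The audits enforce (3).** Fix a flow $s$ with any strategy. Put

$$E_t=\sum_{\tau\le t}\tau^{-1/4},\qquad \nu_t(a,b)=\frac1{E_t}\sum_{\tau\le t}\tau^{-1/4}\,\mathbf 1\{a_s(\tau)=a,\ b_s(\tau)=b\}.$$

The marginals of $\nu_t$ converge to $\pi_s$ and $\pi'_s$. This follows by summation by parts from the strong law and (6).

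Let $\kappa$ be the probability that an audit chooses a given triple. Consider a class $(j,\omega,v,b)$ of flow $s$. Given the past and all current labels and reports, a test of this class occurs in slot $\tau$ with probability $\kappa\tau^{-1/4}\mathbf 1\{b_s(\tau)=b\}$. If it occurs, it is decodable with probability $F_j(v|a_s(\tau),\omega)$. Since $\sqrt{t\log t}=o(E_t)$, the numbers of tests and of decodable tests up to time $t$ are, respectively,

$$\kappa E_t\big(\pi'_s(b)+o(1)\big)\qquad\text{and}\qquad\kappa E_t\Big(\sum_a\nu_t(a,b)F_j(v|a,\omega)+o(1)\Big).\tag{7}$$

Only a decodable test can be passed.

Suppose the flow is not suspended in slot $t+1$ for infinitely many $t$. Take a subsequence of these times along which $\nu_t\to\nu$. Dividing the audit conditions by $\kappa E_t$ and using (7) gives (3) at every declared positive value $v$. It then holds for all $v>0$: either its right side is zero, or we can round $v$ up to the next declared value. For $v\le0$ it is an equality. Thus $\theta'_s\preceq\theta_s$.

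Consequently, a flow that declares a type it cannot imitate receives only finitely many data packets. A flow that declares $\theta'_s\preceq\theta_s$ has at most $\varphi_s(\theta')t$ bits released by time $t$. By monotonicity, this is at most $\varphi_s(\theta_s,\theta'_{-s})t$. This proves the upper bound. The step remains valid when flows collude.

**Step 3: An honest flow is eventually left alone.** Let flow $s$ be honest. Given the past, its context is independent of its current label. Its labels on successive visits to one context are therefore i.i.d. with law $\pi_s$. Let $D(n)=O(\sqrt{n\log n})$ be the largest deviation of a label count from its mean during the first $n$ visits.

At visit $n$, let $n_0<n$ be the last visit at which $b$ was inserted as a substitute, or $0$ if there was none. Just after visit $n_0$, the count of $b$ was at most $\pi_s(b)n_0+1$. Every later output $b$ was a true report. Hence

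$$n(b)\le\pi_s(b)n+1+2D(n)<\pi_s(b)n+n^{2/3}$$

for large $n$. There are finitely many contexts, so $b_s(t)=a_s(t)$ for all large $t$.

By (7), every class is tested infinitely often. After $n$ tests of a class, the honest flow has $nF_j(v|b,\omega)+O(\sqrt{n\log n})$ passes. It is therefore suspended in only finitely many slots.

**Step 4: An honest flow gets $x_s$.** We may assume $x_s>0$. Let $A_j(t)$ be the sum of $I_j(\tau,\omega(\tau))$ over non-audit slots $\tau\le t$. By (6), Step 3, and the martingale bound,

$$A_j(t)=z_jt+O(t^{3/4}),\qquad z_j=\sum_{\mathbf b,\omega}\pi'(\mathbf b)\sigma(\omega|\mathbf b)\,r_j(b_s,\omega)\ge x_s.$$

Let $S_k=\sum_{l\le k}l^4$. Let $T_k$ and $C_k$ be the release and delivery times of message $k$. Both are finite. Since $x_s\le\lambda_s$, we have $T_k=(1+o(1))S_k/x_s$.

For large $k$, message $k$ is served in every non-audit slot after $\max\{C_{k-1},T_k\}$ until its delivery. Some receiver is still short of $k^4$ bits just before slot $C_k$. Thus

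$$C_k\le\max\{C_{k-1},T_k\}+k^4/x_s+O(C_k^{3/4}).$$

Iterating gives $C_k\le(1+o(1))S_k/x_s+O(kC_k^{3/4})$. Also $C_k\ge S_k/x_s$, so $k=O(C_k^{1/5})$ and the error term is $o(C_k)$. Hence $C_k\sim S_k/x_s$. Since $S_{k+1}/S_k\to1$, the delivered data per slot converges to $x_s=\varphi_s(\theta_s,\theta'_{-s})$. ∎

## Appendix C: Proof of Theorem 2

### A. The Baselines

By Lemma 1(a), imitation cannot increase $d_s$. We show that $(d_s)_s$ can be supported when all flows are backlogged. For the second definition of $d_s$, this follows from time sharing.

In a time-division network, let each flow independently map its label, with randomization, to a score $Q$ and a power $P\in\mathcal P\cup\{0\}$. The score must be uniform on $[0,1]$, and $P=0$ means idling. Serve the flow with the highest score at its chosen power. Whatever maps the others use, flow $s$ obtains the rates $\mathbb E\{Q^{N-1}r_j(a_s,P)\}$ and spends the power $\mathbb E\{Q^{N-1}P\}$. These rate–power vectors form a compact convex set $\mathcal D_s$.

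For weights $\mu_j\ge0$ and $\beta\ge0$, put

$$g(a)=\max_{P\in\mathcal P\cup\{0\}}\Big[\sum_j\mu_jr_j(a,P)-\beta P\Big].$$

Choose the maximizing power, and couple $Q$ with $a_s$ so that $g(a_s)$ is nondecreasing in $Q$. The weighted value of the resulting vector is

$$\mathbb E\{Q^{N-1}g(a_s)\}=\frac1N\,\mathbb E\max_{k\le N}g(a^{(k)})\ \ge\ d_s\sum_j\mu_j-\frac{\beta P_{av}}N,$$

where the $a^{(k)}$ are independent copies of $a_s$. The inequality holds because the expected maximum bounds the total weighted value of any policy for $N$ copies of flow $s$.

By the separating hyperplane theorem, $\mathcal D_s$ contains a vector with all rates at least $d_s$ and power at most $P_{av}/N$. Using such a vector for every flow supports $(d_s)_s$.

### B. Monotonicity

Write $x=\varphi^*(\theta)$ and $u_k=x_k/d_k$. The vector $x$ has the usual max–min property:

$$z\in\Lambda(\theta),\ z_l>x_l\quad\Longrightarrow\quad z_k<x_k\text{ for some }k\text{ with }u_k\le u_l.\tag{8}$$

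Otherwise, a small step from $x$ towards $z$ would be a lexicographic improvement.

Let the flows in a nonempty set $C$ change to types that they can imitate. Write $x'=\varphi^*(\theta')$ and $u'_k=x'_k/d'_k$. Call flow $k$ a *winner* if $x'_k>x_k$, and a *loser* if $x'_k<x_k$. Suppose that every flow in $C$ is a winner.

By Lemma 1(a), $x'\in\Lambda(\theta)$. So (8) gives, for each winner $l$, a loser $k$ with $u_k\le u_l$. Losers lie outside $C$, and no baseline has increased. Therefore $u'_k<u_k\le u_l<u'_l$. In particular, a loser $k^*$ with the smallest value of $u'$ satisfies $u'_{k^*}<u'_l$ for every winner $l$.

Let $z$ equal $x$ outside $C$ and zero on $C$. By Lemma 1(b), $z\in\Lambda(\theta')$. We have $z_{k^*}>x'_{k^*}$, and $z_l<x'_l$ only for winners $l$. This contradicts (8) for $x'$. Hence some flow in $C$ is not a winner. Taking $|C|=1$ proves monotonicity.

### C. Parts (a)–(d)

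Part (a) follows from (8) and Theorem 1.

For (b), we show that $\varphi^*_s\ge\min\{\lambda_s,d_s\}$ at every profile, and then apply Theorem 1. The vector $z_k=\min\{\lambda_k,d_k\}$ lies in $\Lambda(\theta)$. If $z_s>x_s$, then (8) gives $k$ with $z_k<x_k$ and $u_k\le u_s<1$. This is impossible, since then $x_k<d_k$ and $x_k\le\lambda_k$.

For (c), Step 2 of Appendix B shows that a flow with positive throughput has declared a type it can imitate, and gets at most $\varphi^*_s(\theta')$. By the preceding subsection, the deviating flows cannot all gain.

For (d), let $R_s(q)$, $0\le q\le1$, be the decreasing rearrangement of $\min_jr_j(a_s,P_{av})$. Suppose a policy serves flow $s$ in a fraction $\tau_s>0$ of the slots and gives it throughput $z_s$. Then $z_s\le\int_0^{\tau_s}R_s$. Restricting to $[0,\tau_s]$ and applying Chebyshev's integral inequality gives

$$d_s=\int_0^1R_s(q)(1-q)^{N-1}dq\ \ge\ z_s\,\frac{1-(1-\tau_s)^N}{N\tau_s}\ \ge\ z_s\,\frac{1-e^{-N\tau_s}}{N\tau_s}.$$

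The function $u\mapsto\log\frac{1-e^{-u}}u=\log\int_0^1e^{-uq}dq$ is convex and decreasing. Since $\sum_s\tau_s\le1$, Jensen's inequality and (b) finish the proof. ∎

## Appendix D: Proof of Theorem 3

Write $x=x^\alpha(\theta)$ and $w_k=x_k^{-\alpha}$. The vector $x$ is strictly positive, and its optimality condition is

$$\sum_kw_k(z_k-x_k)\le0\qquad\text{for all }z\in\Lambda(\theta).\tag{9}$$

By Theorem 1, it suffices to study feasible monotone rules.

### A. The Fraction $c_\alpha$

We verify three properties of the rule (4).

*Monotonicity.* By Lemma 1(b), the maximum in the definition of $L_s$ does not depend on $\theta_s$. By Lemma 1(a), imitation shrinks the set of vectors $z$ in (4).

*Feasibility.* For positive $z\in\Lambda(\theta)$, condition (9) and concavity give

$$w_s(z_s-x_s)\le\sum_{k\ne s}w_k(x_k-z_k)\le\sum_{k\ne s}\big[U(x_k)-U(z_k)\big]\le L_s(z).$$

Thus $z_s\le x_s+L_s(z)x_s^\alpha$. Every $\xi$ in (4) is therefore at most $x_s$, so $\varphi(\theta)\le x$.

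*The guarantee.* Concavity and (9) also give

$$L_s(x)\le\max_{z\in\Lambda(\theta)}\sum_{k\ne s}w_k(z_k-x_k)\le w_sx_s=x_s^{1-\alpha}.$$

Take $z=x$ and $\xi=c_\alpha x_s$ in (4). Then $\xi+L_s(x)\xi^\alpha\le(c_\alpha+c_\alpha^\alpha)x_s=x_s$. Hence $\varphi_s(\theta)\ge c_\alpha x_s$, which proves (a).

### B. The Fraction $\gamma^{1/\alpha}$

**Lemma 2.** *In the setting of Theorem 3(b), let $\theta'_s\preceq\theta_s$ and $x'=x^\alpha(\theta'_s,\theta_{-s})$. Then $x_s\ge\gamma^{1/\alpha}x'_s$.*

*Proof.* Draw $(a_s,b)$ from the coupling in (3), independently of the other labels. Let $\rho_k=\min_jr_j(a_k,P_{av})$ be the predicted rate of flow $k$. This is a constant for a multicast flow. Define $\rho'_s$ in the same way from $\theta'_s$ and $b$, and put $\rho'_k=\rho_k$ for $k\ne s$. We have

$$\mathbb E\{\rho_s\mid b\}\ge\rho'_s\qquad\text{and}\qquad\rho_s\ge\gamma\rho'_s.\tag{10}$$

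The first inequality follows from (5), and for a multicast flow it implies the second. For a unicast flow, apply (3) with $v=\gamma\rho'_s$. Since $\theta'_s$ is $\gamma$-accurate, the true information is at least $v$ whenever the blurred label is $b$. Its conditional mean $\rho_s$ is then also at least $v$.

Let $\sigma$ and $\sigma'$ support $x$ and $x'$, and put $w'_k=(x'_k)^{-\alpha}$. By (9), $\sigma$ serves only flows that maximize $w_k\rho_k$. Likewise, $\sigma'$ serves only flows that maximize $w'_k\rho'_k$. We may assume that $\sigma'$ never serves a flow whose predicted rate is zero.

Suppose $x_s<\gamma^{1/\alpha}x'_s$, that is, $w'_s<\gamma w_s$. The set $S=\{k:x'_k>x_k\}$ contains $s$. If $\sigma'$ serves some $k\in S$ with positive probability at a realization of the labels, then

$$w_k\rho_k>w'_k\rho'_k\ge w'_l\rho_l\ge w_l\rho_l\qquad\text{for all }l\notin S.$$

For $k=s$, the first inequality uses (10). At such a realization, $\sigma$ serves no flow outside $S$.

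We can therefore serve the flows in $S$ according to $\sigma'$, and the other flows according to $\sigma$, without conflict. By (10), this policy gives at least $x'_k$ to each $k\in S$ and at least $x_l$ to each $l\notin S$ under the true types. This contradicts the Pareto optimality of $x$. ∎

Now define

$$\varphi_s(\theta)=\inf\{x^\alpha_s(\eta,\theta_{-s}):\ \eta\in\Theta_s,\ \theta_s\preceq\eta\}.$$

Reflexivity of $\preceq$ gives $\varphi\le x^\alpha$, so this rule is feasible. Transitivity makes it monotone. Lemma 2 gives $\varphi\ge\gamma^{1/\alpha}x^\alpha$. Choosing between this rule and (4) proves the guarantee in (b).

### C. Sharpness

Part (b) is trivially sharp when $\gamma=1$. Otherwise, fix $c>\max\{c_\alpha,\gamma^{1/\alpha}\}$. For part (c), set $\gamma=0$ in this choice and in (11).

Choose a rational $y>1$ with $\max\{c_\alpha,\gamma^{1/\alpha}\}<1/y<c$. Then $y^{-1}+y^{-\alpha}>1$ and $y^{-\alpha}>\gamma$. Hence there is a rational $m$ with

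$$0<y-y^{1-\alpha}<m<\min\{1,(1-\gamma)y\}.\tag{11}$$

Fix $N$ so large that $u=(N-y)/(N-1)$ satisfies

$$u>m\qquad\text{and}\qquad u^{-\alpha}(y-m)\le y^{1-\alpha}.\tag{12}$$

Define

$$\Gamma=\Big\{z\ge0:\ z_1\le y,\ \ \Big(1-\frac my\Big)z_1+\sum_{k>1}z_k\le N-m\Big\},\qquad z^*=(y,u,\ldots,u).$$

The point $z^*$ lies in $\Gamma$. For every $z\in\Gamma$, (12) gives

$$y^{-\alpha}(z_1-y)+u^{-\alpha}\sum_{k>1}(z_k-u)\le(y-z_1)\Big[u^{-\alpha}\Big(1-\frac my\Big)-y^{-\alpha}\Big]\le0.$$

So $z^*$ is the unique $\alpha$-fair point of $\Gamma$.

We will construct unicast types $\eta'\preceq\eta$, depending on a small rational $p>0$, with the following properties as $p\to0$.

1. Every vector in $\Lambda(\eta,\ldots,\eta)$ has sum at most $N+o(1)$.
2. The region $\Lambda(\eta',\eta,\ldots,\eta)$ lies within $o(1)$ of $\Gamma$, and contains a vector tending to $z^*$.

These properties suffice. By property 2, every limit point of $x^\alpha(\eta',\eta,\ldots,\eta)$ lies in $\Gamma$ and has utility at least that of $z^*$. It therefore equals $z^*$.

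Now let $\Theta_s=\{\eta,\eta'\}$ for all $s$, and suppose a feasible monotone rule guarantees $c$. By property 1, some user gets at most $1+o(1)$ at $(\eta,\ldots,\eta)$. If that user alone has type $\eta'$, it gets at least $cy-o(1)$. Since $cy>1$, this contradicts monotonicity for small $p$.

**Types for part (b).** Put $\ell=N(1-m)$. Type $\eta$ has perfect CSI. Its rate is $m/p$ with probability $p$, which we call a *peak*, and $\ell$ otherwise.

Type $\eta'$ has two labels. The label "good" has probability $\tau=p+(y-m)/\ell$, and consists of all the peaks together with a random part of the other slots. The label "bad" has rate zero. Since $u>m$, we have $\tau<1$ for small $p$. Blurring and discarding show that $\eta'\preceq\eta$.

Given "good", the mean rate is $y/\tau$, and for small $p$ the smallest rate is $\ell$. By (11), $\ell\tau/y\ge1-m/y\ge\gamma$. Thus $\eta'$ is $\gamma$-accurate.

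Let user $k$ be served in a fraction $t_k$ of the slots. A user of type $\eta$ gets $z_k\le m+\ell t_k$. A user $1$ of type $\eta'$ gets $z_1\le y$ and $(1-m/y)z_1\le\ell t_1$. Summing, with $\sum_kt_k\le1$, gives property 1 and the containment in property 2.

To approach $z^*$, serve a random user with a peak among users $2,\ldots,N$, if there is one. Otherwise serve user $1$ if it is "good", and a random other user if it is not. As $p\to0$, the rate of user $1$ tends to $y$. The rate of each other user tends to $m+(\ell-y+m)/(N-1)=u$.

**Types for part (c).** Take

$$\mathcal P=\{p,1\},\qquad P_{av}=Np\Big(p+\frac{1-m}{y-m}\Big).$$

Both types have perfect CSI. They are ON with probability $p$ and have rate zero otherwise. When ON, type $\eta$ has rate $m/p$ at the low power and $y/p$ at the high power. Type $\eta'$ has rate $0$ at the low power and $y/p$ at the high power. Thus $\eta'\preceq\eta$.

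Let $pe_k$ be the fraction of slots in which user $k$ is ON and served at the high power. Then $e_k\le1$ and $\sum_ke_k\le P_{av}/p$. A user of type $\eta$ gets $z_k\le m+(y-m)e_k$, and a user $1$ of type $\eta'$ gets $z_1\le ye_1$. Summing gives property 1 and the containment in property 2, up to an error of $Np(y-m)$.

To approach $z^*$, serve a user only when it is the sole ON user. Serve user $1$ at the high power. Serve any other user at the high power with probability $(u-m)/(y-m)$, and at the low power otherwise. The average power is at most

$$Np^2+p\Big(1+(N-1)\frac{u-m}{y-m}\Big)=P_{av},$$

and the rate vector is $(1-p)^{N-1}z^*$. This completes the proof of Theorem 3. ∎
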